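# The Price of Projection in Cautious Policy Programming: A Sharp Exponential Threshold for the KL Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious policy programming (CPP) mixes the current policy with an entropy- and KL-regularized update. Its scalable version then projects the mixture back onto the Boltzmann class. We determine how much KL regularization this projection requires. We consider linear MDPs with $n\ge4$ actions and horizon $H\ge 2$, a uniform initial policy, exact evaluation and projection, state weights at least $\nu$, and interpolation coefficients in $[\nu,1-\nu]$. For entropy weight $\tau\in[0,1]$, the critical KL weight is

$$
\sigma^*=\begin{cases}n^{H(1-\tau\log n)/2},&\tau\log n\le 1/2,\\ e^{H/(8\tau)},&\tau\log n\ge1/2,\end{cases}
$$

up to factors polynomial in $H,n,1/\nu$. Above this threshold, every run comes within one unit of the optimal regularized return in a number of iterations bounded independently of the features. Between a polynomial floor and the threshold, no such bound exists: on a fixed eight-state MDP, 14 orthonormal features can cause an arbitrarily long delay. When $\tau=0$ the failure can be permanent, including under the coefficient derived for CPP.

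## 1. Introduction

Reinforcement learning (RL) is hard to deploy when an update may make the policy worse. Two remedies are well established. Conservative policy iteration mixes the new policy with the old one [2, 3]. Regularized dynamic programming adds an entropy bonus and a Kullback–Leibler (KL) penalty [4].

Zhu, Kitamura and Matsubara [1] combine the two in cautious policy programming. A mixture of Boltzmann policies is generally not Boltzmann, so their deep variant adds an information projection. They identify the resulting error as a weakness and leave its removal open.

There is reason to expect this error to be harmless. With KL weight $\sigma$, the two policies being mixed are close, and the projection error in KL divergence is of order $\sigma^{-4}$. The entropy bonus also makes the algorithm forget old errors. One may therefore ask whether a polynomially large KL weight suffices when the features represent every value function exactly.

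In this paper we show that it does not, and we find the exponent of the weight that does. Our contributions, for linear MDPs with exact evaluation and projection, are as follows:

- We construct an eight-state MDP on which projected CPP can stay suboptimal arbitrarily long. This holds for KL weights between a polynomial floor and $\sigma^*/\mathrm{poly}$, and for all coefficient schedules bounded away from 0 and 1.
- We prove that a weight of $\sigma^*\cdot\mathrm{poly}$ suffices in every linear MDP. State weights must be bounded below, but no coverage of actions is assumed.
- For $\tau=0$, we make the failure permanent and cover the coefficient that [1] derives from its improvement bound.

Sec. 2 reviews related work and Sec. 3 fixes the setting. Sec. 4 gives the results and the construction, Sec. 5 discusses their scope, and Sec. 6 concludes. Proofs are in the Appendix.

## 2. Related Work

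Fitting a parametric policy to a mixture was proposed in deep conservative policy iteration [5], with a greedy update and the opposite KL direction. The global optimality argument invoked in [1] is that of Scherrer and Geist [6]. It needs a convex policy class, which a Boltzmann class generally is not.

Without interpolation, the update studied here is natural policy gradient. It has feature-independent convergence rates for every KL weight, both without entropy [7] and with it [8]. Analyses of inexact updates assume concentrability along the iterates [9, 10] or gradient dominance [11]. The closest positive result is that of Asad et al. [12], who project a non-exponential update onto a log-linear class. Their bound involves the fitting error and the probabilities of greedy actions along the run, which they control only empirically. We derive the required action coverage from the dynamics and show that its exponent cannot be improved.

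On the negative side, softmax policy gradient can fail in realizable linear bandits from particular initializations [13]. Local updates of parametric policies can have constant regret in offline RL [14]. Huang et al. [15] study coverage collapse in post-training. In our example the initialization is uniform, every state is covered, and the same algorithm succeeds when interpolation is switched off. We know of no earlier threshold of this kind for entropy-regularized updates.

Several ingredients are borrowed. Telescoping log-probabilities is the standard regret argument [7, 16], and combination locks are standard hard instances [17]. The function $\Theta$ in Appendix A.2 is suggested by the correspondence between natural gradient flows and regularized optimal policies [18]. The tendency of information projections to delete small modes is well known [19].

## 3. Preliminary

### 3.1 Entropy-regularized Reinforcement Learning

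Consider a finite MDP with $n\ge4$ actions, transitions $\mathcal T$, rewards $r\in[0,1]$, discount $\gamma\in[1/2,1)$ and start state $s_0$. Put $H=1/(1-\gamma)$ and $L=\log n$. For $\tau\in[0,1]$ define

$$
V^\pi=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big[r_t-\tau\log(n\pi(a_t|s_t))\big],\qquad Q^\pi=r+\gamma\mathcal TV^\pi,\qquad A^\pi=Q^\pi-\tau\log(n\pi)-V^\pi .
$$

This is the Shannon entropy bonus shifted by a constant. The normalized return is $J(\pi)=V^\pi(s_0)/H$, and stars denote optimal quantities.

Features span a space $\mathcal F$ of functions of $(s,a)$. The Boltzmann class is $\Pi=\{\pi\propto e^u:u\in\mathcal F\}$, and we call $u$ the logits. The MDP is *linear* if $\mathcal F$ contains $r$ and every $\mathcal T(s'|\cdot,\cdot)$. In that case $\mathcal F$ contains every $Q^\pi$.

### 3.2 CPP with Information Projection

Let $\sigma>0$ be the KL weight and $\beta=1/(\sigma+\tau)$. Fix $\nu\in(0,1/8]$. A *run* starts from the uniform policy $\pi_0$ and iterates

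$$
\begin{aligned}
\pi_K^+&\propto\pi_K^{\,1-\beta\tau}e^{\beta Q^{\pi_K}}\propto\pi_Ke^{\beta A^{\pi_K}},\\
m_K&=(1-\zeta_K)\pi_K+\zeta_K\pi_K^+,\\
\pi_{K+1}&\in\arg\min_{q\in\Pi}\sum_s\nu_K(s)\,D_{KL}\big(q(\cdot|s)\,\|\,m_K(\cdot|s)\big).
\end{aligned}\tag{1}
$$

Here $\zeta_K\in(0,1]$, and $\nu_K$ is a state distribution with all entries at least $\nu$. Both may be chosen adaptively, and any global minimizer may be used. This is the projection scheme of [1, Sec. 4.3.2] with exact evaluation. The exponent $1-\beta\tau$ plays the role of $\alpha$ there.

Write $\eta_K=\zeta_K\beta$ and define

$$
t_K=\sum_{j<K}\eta_j,\qquad\theta_0=0,\quad\theta_{K+1}=(1-\eta_K\tau)\theta_K+\eta_K,\qquad\rho_K=1-\tau\theta_K=\prod_{j<K}(1-\eta_j\tau).
$$

Since $\theta_{K+1}-\theta_K=\eta_K\rho_K$, we have $\rho_Kt_K\le\theta_K\le t_K$.

**Polynomial factors.** Put $N=Hn/\nu$, $M=N^c$ and $P=M^7$, where $c$ is a large absolute constant. We write $a\lesssim b$ if $a\le N^Cb$ for an absolute constant $C$ *independent of $c$*, and $a=O^*(b)$ if $|a|\lesssim b$. Finitely many such constants occur. We choose $c$ last, so that $M^{1/2}$ dominates all the factors $N^C$.

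## 4. Main Results

### 4.1 One-step Projection Error

A single projection is very accurate and nearly preserves monotonic improvement.

**Lemma 1.** *The minimum in (1) is attained. If $\beta\le1/P$, every run on a linear MDP satisfies the following at every state.*

*(a) $D_{KL}(\pi_{K+1}\|m_K)\lesssim\eta_K^2\beta^2$.*

*(b) If $\pi_K(a|s)\ge M\beta^2$, then*
$$\log\pi_{K+1}(a|s)=\log\pi_K(a|s)+\eta_KA^{\pi_K}(s,a)+O^*\big(\eta_K\beta/\sqrt{\pi_K(a|s)}\big).$$

*(c) $V^{\pi_K}-V^{\pi_{K+1}}\lesssim\eta_K\beta$.*

*Proof.* See Appendix A.1.

### 4.2 The Critical KL Weight

For $\epsilon\in[0,1)$ let

$$
\Phi_\epsilon=\max_{0\le\lambda\le L}\lambda(1-\epsilon-\tau\lambda),\qquad\sigma^*=e^{H\Phi_0/2}.
$$

Evaluating the maximum gives the formula in the abstract.

**Theorem 2 (lower bound).** *Let $\epsilon\in[0,1)$ and $P\le\sigma+\tau\le e^{H\Phi_\epsilon/2}/P$. There is an eight-state MDP, depending on these parameters, with the following properties.*

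*(i) For every $T$, there are 14 orthonormal features making the MDP linear such that every run with $\nu\le\zeta_K\le1-\nu$ has*
$$J^*-J(\pi_K)>\epsilon\qquad\text{for all }K\le T.$$

*(ii) If $\tau=0$, there are 15 orthonormal features making the MDP linear such that every run with $\zeta_K\le1-\nu$ has $J^*-J(\pi_K)>\epsilon$ for all $K$.*

*Proof.* See Appendix A.2.

Part (ii) covers the coefficient $\zeta_{\rm CPP}=(1-\gamma)^3\mathbb A_K/(8\gamma C_K)$ of [1], where $\mathbb A_K$ is the expected advantage of $\pi_K^+$. For $\tau=0$, with iterations counted from 1, the constant is $C_K=\beta\sum_{k<K}\gamma^k\ge\beta$. Also $\mathbb A_K\le\beta H^2/4$, because the derivative of the mean of $Q$ under exponential tilting is its variance. Hence $\zeta_{\rm CPP}\le1/32$.

**Theorem 3 (upper bound).** *Let $\epsilon\in(0,1)$ and $\sigma+\tau\ge P\epsilon^{-2}\sigma^*$. In every run on every linear MDP,*
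$$\|V^*-V^{\pi_K}\|_\infty\le\epsilon H\qquad\text{whenever }2L/\epsilon\le t_K\le3L/\epsilon.$$

*Proof.* See Appendix A.3.

Fix $n,\gamma,\nu,\sigma,\tau$. Let $T^*$ be the supremum of the first $K$ with $V^*(s_0)-V^{\pi_K}(s_0)\le1$, over all linear MDPs and all runs with $\nu\le\zeta_K\le1-\nu$.

**Corollary 4.**

$$
\begin{aligned}
T^*&=\infty&&\text{if }\ P\le\sigma+\tau\le\sigma^*/(P\sqrt n),\\
T^*&\le\lceil2HL(\sigma+\tau)/\nu\rceil&&\text{if }\ \sigma+\tau\ge PH^2\sigma^*.
\end{aligned}
$$

*Proof.* Take $\epsilon=1/H$ in both theorems and use $H\Phi_{1/H}\ge H\Phi_0-L$. ∎

### 4.3 The Hard Instance

Let $\lambda$ attain $\Phi_\epsilon$, so that $2\tau\lambda\le1$. Set

$$
\chi=\lambda/L,\qquad\delta=1/L,\qquad\mu=\beta/M^2,\qquad e^{-v\lambda}=\beta^2/M^5,\qquad e^{-v'\lambda}=\beta^2/M .
$$

The hypothesis of Theorem 2 gives $0<v'<v\le H$ and $\lambda\ge14/H$.

**Transitions.** The states are $x=s_0$, $y$, $y'$, $z$, $d$, $d'$, $\top$ and $\bot$. Each action has two parameters $\phi_1,\phi_2$ and earns reward $\phi_1+\phi_2$. It *enters the lock* with probability $\phi_1$, moves to $\top$ with probability $\phi_2$, and otherwise moves to $\bot$. Entering the lock means moving to $y$ with probability $\chi$ and to $y'$ otherwise.

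All policies we consider are uniform at $y',\top,\bot$. Their action values are $Q=\phi_1U+\phi_2H$, where

$$U=1+\gamma\big(\chi V(y)+(1-\chi)V(y')\big).$$

The table specifies $\phi_1,\phi_2$ by giving $Q$ as an affine function of $U$. Each entry is a *group* of identical actions. Every group has one action, except the last group at each state, which has all the remaining ones.

| State | Action values of its groups |
|---|---|
| $x$ | $U,\ v$ |
| $y$ | $U,\ 0$ |
| $y'$ | $U$ |
| $z$ | $0,\ v'$ |
| $d$ | $0,\ \delta,\ 2\delta,\ \delta+\frac\delta H(U-v+v')$ |
| $d'$ | $0,\ \delta,\ 2\delta$ |
| $\top$ | $H$ |
| $\bot$ | $0$ |

Call the first action at $x$ the *entering action*.

**Features.** Let $u$ be constant on each of the 16 groups. Write $X,Y,Z$ for its first value minus its second value at $x,y,z$. Write $u_0,\dots,u_3$ for its values at $d$, and $u'_0,u'_1,u'_2$ for those at $d'$. Put $\mathsf C(u)=u_0-2u_1+u_2$ and $\mathsf C'(u)=u'_0-2u'_1+u'_2$. For $\mu'>0$ consider the constraints

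$$
W(u):=\mathsf C(u)+\mu\Big[X-Z-\frac H\delta(u_3-u_1)\Big]=0,\tag{2}
$$

$$
\mathsf C'(u)+\mu'\Big[Z+\frac{v'}{2\delta}(u_2'-u_0')\Big]=0.\tag{3}
$$

Let $\mathcal F_0$ be the 15-dimensional space defined by (2), and $\mathcal F_{\mu'}$ the 14-dimensional space defined by both constraints. Any orthonormal basis serves as the features.

Both constraints hold for functions of the state alone. They also hold for $Q$ whatever the value of $U$, and hence for $\phi_1$ and $\phi_2$. The MDP is therefore linear for either space.

**Mechanism.** The proof follows three stages.

1. The lock is not learned until $\theta_K\approx\lambda$. Meanwhile the entering action looks bad, and its probability falls below $\mu^2$.
2. The log-ratio $\log(m_K/\pi_K)$ is strictly convex in the advantage, so each target increases $\mathsf C$. Because the entering action is now rare, the cheapest way to satisfy (2) is to lower $X$ further.
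3. Before entropy can undo this, the first action at $z$ falls below probability $\beta^4$. It then pays to fit the target's positive $\mathsf C'$. By (2) and (3), this sends $X$ and $Z$ to $-\infty$ as $\mu'\to0$. The information projection charges only about the deleted mass for this move.

**On-policy weights.** One may prepend a start state that moves to $x$ with probability $\gamma$ and uniformly to the other seven states otherwise. Every occupancy distribution then has entries at least $1/(14H^2)$, so on-policy and replay weights are admissible with that $\nu$. The proof is unchanged, with one more feature, and the loss is at least $\gamma^2$ times the loss at $x$.

## 5. Discussion

The failure is not visible in the training loss. Near the threshold, the projection error in Lemma 1(a) is exponentially small in $H$, and so is any single decline in value. For $\tau>0$ the optimal regularized policy even belongs to $\Pi$.

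In linear MDPs the error can be avoided. The geometric interpolation proportional to $\pi_K^{1-\zeta_K}(\pi_K^+)^{\zeta_K}$ stays in $\Pi$. It is a natural policy gradient step of size $\eta_K$, as analyzed for constant steps in [7, 8]. Theorem 2 thus separates two interpolations that agree to first order in $\beta$.

The results have the following limits.

- For $\tau>0$ we prove unbounded delay over feature maps, not divergence for a single feature map. The proof uses global minimization in (1), and a local optimizer need not make the move in stage 3.
- Part (i) does not cover coefficients that approach 0 or 1, as the adaptive rules of [1] may.
- We make no claim for $\sigma+\tau<P$ or for neural policies, and we have not optimized $P$.
- The thresholds match up to polynomial factors at $\epsilon=1/H$. For constant $\epsilon$, the rates $\Phi_\epsilon$ and $\Phi_0$ differ by at most $\epsilon L$.

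## 6. Conclusion

We have determined, up to polynomial factors, the KL weight beyond which exactly projected CPP has a feature-independent guarantee in linear MDPs. Entropy reduces the exponent from $\frac H2\log n$ to $\frac H2\max_{0\le\lambda\le\log n}\lambda(1-\tau\lambda)$. For each fixed $\tau\in[0,1]$, the required weight remains exponential in the horizon.

## Appendix A

### A.1 Proof of Lemma 1

**Existence.** Take a minimizing sequence converging to a policy $q$. The logit differences within the support of $q$ converge. They are linear in the parameters, so parameter perturbations tending to zero make them equal to their limits. If $q$ has full support, this shows $q\in\Pi$.

Otherwise, each perturbed policy is $q$ rescaled, plus masses $e_{sa}\to0$ on the missing actions. Its objective minus that of $q$ is $\sum\nu_K(s)e_{sa}\log e_{sa}+O(\sum e_{sa})$. This is eventually negative, a contradiction.

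**(a)** Fix a state, drop $K$, and write $q=\pi_{K+1}$. We have $\mathbb E_\pi A=0$ and $-3HL\le A\le3HL+\log(1/\pi)$. For $b\in[0,\beta]$ put $p_b=\pi e^{bA}/\mathbb E_\pi e^{bA}$. The normalizer lies in $[1,2n]$, so

$$
\pi/(4n)\le p_b\le2\pi^{1-\beta},\qquad \pi/(4n)\le m\le2\pi^{1-\beta}.\tag{4}
$$

Consequently $\mathbb E_{p_b}A^2\lesssim1$ and

$$|\partial_b^2p_b|=p_b\,\big|(A-\mathbb E_{p_b}A)^2-\operatorname{Var}_{p_b}A\big|\lesssim\pi^{3/4}.$$

The mixture $m=(1-\zeta)p_0+\zeta p_\beta$ is the linear interpolant of this curve at $b=\eta$. Hence $|m-p_\eta|\lesssim\eta\beta\pi^{3/4}$, and

$$D_{KL}(p_\eta\|m)\le\sum_a(p_\eta-m)^2/m\lesssim\eta^2\beta^2.$$

By linearity of the MDP, $p_\eta$ is a competitor in (1). All state weights are at least $\nu$, which proves (a).

**(b)** We use $\|\sqrt p-\sqrt{p'}\|_2^2\le D_{KL}(p\|p')$. By the triangle inequality, $\|\sqrt q-\sqrt{p_\eta}\|_2\lesssim\eta\beta$. Divide by $\sqrt{p_\eta(a)}$. The relative error is $O^*(\eta\beta/\sqrt{\pi(a)})$, which is at most $1/2$, so we may take logarithms. Finally, $\log\mathbb E_\pi e^{\eta A}=O^*(\eta^2)$.

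**(c)** Put $G=A-\tau\log(m/\pi)$. The Bellman equations give

$$V^q-V^\pi=(\mathrm{Id}-\gamma\mathcal T_q)^{-1}\big[\mathbb E_qG-\tau D_{KL}(q\|m)\big].$$

Since $m/\pi\le e^{\beta\max(A,0)}$, we have $G\ge-3HL$. By (4), $\mathbb E_mG^2\lesssim1$. Convexity of KL gives

$$\mathbb E_mG\ge\zeta\big[\mathbb E_{\pi^+}A-\tau D_{KL}(\pi^+\|\pi)\big]\ge0,$$

because $D_{KL}(\pi^+\|\pi)\le\beta\,\mathbb E_{\pi^+}A$.

Write $q=m+2h\sqrt m+h^2$ with $h=\sqrt q-\sqrt m$, so that $\|h\|_2\lesssim\eta\beta$. Then

$$\mathbb E_qG\ge-2\|h\|_2(\mathbb E_mG^2)^{1/2}-3HL\|h\|_2^2.$$

Together with (a), this proves (c). ∎

### A.2 Proof of Theorem 2

Throughout, $\zeta_K\le1-\nu$. Call $K$ *early* if $\theta_K<2\lambda-1/(2H)$. Since $2\tau\lambda\le1$, early indices satisfy

$$
\rho_K\ge1/(4HL),\qquad t_K\le8HL^2.\tag{5}
$$

Let $K_1$ be the first index with $\theta_K\ge\lambda$, and $K_2$ the first with $\theta_K\ge2\lambda-1/H$. When they exist, $K_1\le K_2$ and $K_2+1$ is early. We write $X_K,Y_K,Z_K,U_K$ for the quantities belonging to $\pi_K$.

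At each state,

$$
\log m=\log\pi+\eta A+\eta f(A),\qquad f(b)=\frac1\eta\log\big(1-\zeta+\zeta k(b)\big)-b,\qquad k(b)=\frac{e^{\beta b}}{\mathbb E_\pi e^{\beta A}}.
$$

The derivative $1+f'=k/(1-\zeta+\zeta k)$ lies between 1 and $k$. Also $f''=\beta(1-\zeta)k/(1-\zeta+\zeta k)^2$. Thus, on an interval of length $\Delta\le1/(2\beta)$ containing the values of $A$,

$$
|f'|\le2\beta\Delta,\qquad f''\ge\nu\beta/2.\tag{6}
$$

#### A.2.1 Lock and Curvature Lemma

**Lemma 5.** *For either feature space and every early $K$, uniformly in $\mu'$:*

*(a) $|Y_K|\lesssim1$. If $\theta_K\le\lambda+\beta$, then $Y_K\le\log(enH)$. If $U_K>v$, then $\theta_K\ge\lambda/3$.*

*(b) All probabilities at $d$ and $d'$ are $\gtrsim1$. Both $\mathsf C(f(A))$ and $\mathsf C'(f(A))$ are $\gtrsim\beta$ and $\lesssim\beta$.*

*Proof.* (a) Let $\Lambda(Y)=\log\frac{e^Y+n-1}n$. The first action at $y$ has probability $g=\Lambda'(Y)$. The KL divergence from uniform at $y$ is $i=gY-\Lambda(Y)\in[0,L]$. Define the increasing concave function

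$$
\Theta(Y)=(1-\gamma+\gamma\chi)Y-\gamma\chi\Lambda(Y),\qquad\Theta'(Y)=1-\gamma+\gamma\chi(1-g)\le1 .
$$

From $V(y)=gU-\tau i$ and $V(y')=U$ we get $U\Theta'=1-\gamma\chi\tau i$. In particular $0<U\le1/\Theta'\le H$. Also $Y\Theta'=\Theta-\gamma\chi i$. Therefore

$$\Theta'(Y)\,(U-\tau Y)=1-\tau\Theta(Y).$$

Neither constraint involves $y$, so $\pi_{K+1}=m_K$ there. By (6) and induction, $|Y_K|\le H\theta_K+1$ and

$$
Y_{K+1}=(1-\eta_K\tau)Y_K+\eta_KU_K+O^*(\eta_K\beta).\tag{7}
$$

Concavity gives $\Theta(Y_{K+1})\le(1-\eta_K\tau)\Theta(Y_K)+\eta_K+O^*(\eta_K\beta)$. Hence $\Theta(Y_K)\le\theta_K+O^*(\beta)$.

For $b\ge0$ we have $\Theta(L+b)\ge\lambda+b/H-e^{-b}$. Taking $b=1+\log H$ proves the second claim.

For $Y\le L$ we have $g\le4/7$, so $\Theta'\ge3\chi/7$ and $U\le7/(3\chi)<v$. Thus $U_K>v$ forces $Y_K>L$. Then $\theta_K\ge3\lambda/7-O^*(\beta)\ge\lambda/3$.

(b) At $d$ and $d'$ the action values lie in $[0,2\delta]$. As long as the logits have range at most 5, Lemma 1(b) gives, up to state constants,

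$$u_{K+1}=(1-\eta_K\tau)u_K+\eta_KQ^{\pi_K}+O^*(\eta_K\beta).$$

By (5), the range stays below $2\delta\theta_K+O^*(\beta)\le5$. This proves the bound on probabilities.

On groups $j=0,1,2$, the logits are $\theta_Kj\delta+O^*(\beta)$ and the advantages are $\rho_Kj\delta+O^*(\beta)$, up to state constants. By (6), each second difference is at least $\frac12\nu\beta(\rho_K\delta)^2-O^*(\beta^2)\gtrsim\beta$. The bound on $f'$ gives the upper estimate. ∎

#### A.2.2 Suppression Lemma

**Lemma 6.** *In a run with features $\mathcal F_0$, every early $K$ satisfies $V^{\pi_K}(x)\le v+1$ and $|Z_K+v'\theta_K|\le1$. If also $K\ge K_1$, then $X_K\le-M$.*

*Proof.* Let $X_K^m,Z_K^m$ be the logit differences of $m_K$. Define the displacements due to projection by

$$\Delta_K^x=X_K^m-X_{K+1},\qquad\Delta_K^z=Z_{K+1}-Z_K^m.$$

We prove by induction over early $K$ that, for all $j<K$,

$$
0\le\Delta_j^x\le\eta_jM^3,\qquad0\le\Delta_j^z\le\eta_jM^{-1/2},\tag{8}
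$$

and that

$$
\Big|X_K-Y_K+v\theta_K+\sum_{j<K}\frac{\rho_K}{\rho_{j+1}}\Delta_j^x\Big|\le1,\qquad|Z_K+v'\theta_K|\le1.\tag{9}
$$

These hold at $K=0$. Assume they hold up to $K$, and let $K+1$ be early.

*The target.* By (8) and (9), $|X_j|\lesssim M^3$ and $|Z_j|\lesssim1$ for $j\le K$. Since $\beta M^6\le1/M$, (6) gives

$$
\begin{aligned}
X_j^m&=(1-\eta_j\tau)X_j+\eta_j(U_j-v)+O^*(\eta_j/M),\\
Z_j^m&=(1-\eta_j\tau)Z_j-\eta_jv'+O^*(\eta_j/M).
\end{aligned}
$$

Subtract (7) from the first line and sum, using (5). This proves the first inequality of (9) at $K+1$. Summing the second line gives $|Z_K^m+v'\theta_{K+1}|\lesssim M^{-1/2}$. It remains to prove (8) for $j=K$.

*The projection.* The functional $W$ vanishes on $\log\pi_K$ and $A^{\pi_K}$. Hence $W(\log m_K)=\eta_K\kappa$, where

$$\kappa=W(f(A))=\mathsf C(f(A))+O^*(\mu\beta M^6).$$

By Lemma 5(b), $\beta\lesssim\kappa\lesssim\beta$.

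Write $W(u)=\sum_aw_au_a$, where $a$ ranges over groups. Let $q_a$ be the total probability of group $a$ under $\pi_{K+1}$, and let $\nu_a$ be the weight of its state. Put

$$\xi_a=\log(\pi_{K+1}/m_K)(a)-D_{KL}(\pi_{K+1}\|m_K),$$

with the divergence taken at that state. The derivative of the objective in $u_a$ is $\nu_aq_a\xi_a$. At a minimizer this vector is a multiple of $w$. Since $W(\xi)=-\eta_K\kappa$,

$$
\xi_a=-\eta_K\kappa\,\frac{w_a/(\nu_aq_a)}{\sum_bw_b^2/(\nu_bq_b)}.\tag{10}
$$

Let $S_x$ and $S_z$ be the sums of $1/(\nu_aq_a)$ at $x$ and $z$. Let $S_d$ be the sum of $w_a^2/(\nu_aq_a)$ at $d$, so that $1\le S_d\lesssim1$ by Lemma 5(b). Then

$$
\Delta_K^x=\frac{\eta_K\kappa\mu S_x}{S_d+\mu^2(S_x+S_z)},\qquad\Delta_K^z=\frac{\eta_K\kappa\mu S_z}{S_d+\mu^2(S_x+S_z)}.\tag{11}
$$

Both are nonnegative and at most $\eta_K\kappa/\mu\lesssim\eta_KM^2$. This proves the first half of (8) and shows $\Delta^z_K\le1$. It follows that $S_z\lesssim e^{v'\theta_{K+1}}$. We also have $S_x\ge e^{-X_{K+1}}$.

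*Steps with $K<K_1$.* Here $\theta_{K+1}\le\lambda+\beta$, so $S_z\lesssim M/\beta^2$. Therefore $\Delta_K^z\le\eta_K\kappa\mu S_z\lesssim\eta_K/M$, as required.

Suppose in addition that $\theta_{K+1}\ge\lambda-1/H$. By (9) and Lemma 5(a), $S_x\gtrsim e^{v\lambda}=M^5/\beta^2$. Then $\mu^2S_x\gtrsim M$ dominates the denominator in (11), and

$$\Delta_K^x\gtrsim\eta_KM^2.\tag{12}$$

*Steps with $K\ge K_1$.* The earlier steps satisfying (12) have total size $\sum\eta_j\ge1/H$. By (5), the sum in (9) is therefore $\gtrsim M^2$ at all indices from $K_1$ to $K+1$. At these indices $X\le-M$. Hence

$$\Delta_K^z\le\frac{\eta_K\kappa S_z}{\mu S_x}\lesssim\eta_KM^2e^{2HL-M}\le\eta_K/M .$$

This completes the induction and proves the claims about $X$ and $Z$.

*The value.* The entering action has probability at most $e^{X_K}$, so

$$V^{\pi_K}(x)\le v+e^{X_K}\max(U_K-v,0).$$

This is at most $v+1$ if $K\ge K_1$ or $U_K\le v$. In the remaining case, Lemma 5(a) and (9) give $e^{X_K}\lesssim e^{-v\lambda/3}\le1/M$, which also suffices. ∎

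#### A.2.3 Proof of Theorem 2

Always taking the first action at $x$ and $y$ gives $U=H(1-\gamma\tau\lambda)$. Thus $V^*(x)\ge H(1-\tau\lambda)-\tau L$. The hypothesis on $\sigma+\tau$ gives

$$v\le H(1-\epsilon-\tau\lambda)-9(\log M)/\lambda.$$

Since $\tau L+2\le3L/\lambda$, we have $V^*(x)-(v+2)>\epsilon H$. It suffices to prove $V^{\pi_K}(x)\le v+2$.

**Part (i).** By (5) and $\eta_K\ge\nu\beta$, we may enlarge $T$ so that $T\ge K_2+1$ in every run. Suppose that for every $\mu'>0$, some run with features $\mathcal F_{\mu'}$ has $V^{\pi_K}(x)>v+2$ for some $K\le T$.

Let $\mu'\to0$ along a sequence on which $\pi_K,\zeta_K,\nu_K$ converge for all $K\le T$. Values and targets are continuous on the closed policy simplex, because $1-\beta\tau>0$. So the limit sequence has $V^{\pi_K}(x)\ge v+2$ for some $K\le T$. Let $K_0$ be the first index at which a limit probability is zero, or $T+1$ if there is none.

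*Step 1: Lemma 6 applies to the limit at early indices below $K_0$.* Let $K+1<K_0$. The limit of $\pi_{K+1}$ satisfies (2). Take any competitor with logits in $\mathcal F_0$ and logit difference $\tilde Z$ at $z$. Before passing to the limit, replace its logits at $d'$ by those of $\pi_{K+1}$, with $u_1'$ increased by $\mu'(\tilde Z-Z_{K+1})/2$. The result satisfies (3), and the adjustment tends to zero.

The costs at $d'$ therefore cancel in the limit. So, away from $d'$, the limit policy minimizes (1) over $\mathcal F_0$. No transition leads to $d'$, and (2) does not involve it. Hence the limit sequence agrees with an $\mathcal F_0$-run at all other states. Moreover, (3) gives $\mathsf C'(\log\pi_K)=0$ in the limit for $K<K_0$.

*Step 2: $K_0\le K_2+1$.* Suppose not, and consider the update at $K=K_2$. In the limit, $\mathsf C'$ vanishes on $\log\pi_K$ and $\log\pi_{K+1}$. By Lemma 5(b),

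$$\mathsf C'(\log m_K)=\eta_K\mathsf C'(f(A))\gtrsim\eta_K\beta\gtrsim\beta^2 .$$

Some action at $d'$ thus has $|\log(\pi_{K+1}/m_K)|\gtrsim\beta^2$. Probabilities there are $\gtrsim1$, so Pinsker's inequality shows that the limiting cost at $d'$ is $\gtrsim\beta^4$.

Now modify $\pi_{K+1}$ before passing to the limit. Set it equal to $m_K$ at $d'$, and shift $X$ and $Z$ by a common amount to restore (3). This preserves (2). As $\mu'\to0$, both shifted differences tend to $-\infty$. The cost at $x,z,d'$ therefore has limit at most

$$-\log(1-m_x)-\log(1-m_z),$$

where $m_x,m_z$ are the limiting target probabilities of the first actions. By Lemma 6 and (4),

$$m_x+m_z\lesssim e^{-2v'\lambda}=\beta^4/M^2.$$

Costs at the other states are unchanged. For small $\mu'$ the modification is strictly better, contradicting (1).

*Step 3: the entering action vanishes at $K_0$.* The limit probabilities at $d,d',y$ are positive by Lemma 5. So $X_{K_0}$ or $Z_{K_0}$ diverges, and by (2) their difference is bounded. In the limit $Z_{K_0-1}\le1$, so Lemma 1(b), applied to the second group at $z$, rules out $Z_{K_0}\to+\infty$. Hence $X_{K_0}\to-\infty$.

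*Step 4: it does not return.* If $\pi_K(a|x)\to0$, then $m_K(a|x)\to0$ by (4). At $x$,

$$D_{KL}(\pi_{K+1}\|m_K)\ge\pi_{K+1}(a|x)\log\frac1{m_K(a|x)}-L.$$

The left side is bounded by Lemma 1(a), so $\pi_{K+1}(a|x)\to0$.

The limit value at $x$ is therefore at most $v$ for $K_0\le K\le T$. By Steps 1 and 2 it is at most $v+1$ for $K<K_0$. This contradiction proves (i).

**Part (ii).** Use $\mathcal F_0$. Lemma 6 needs no lower bound on $\zeta_K$, so it covers all indices up to $K_1$, and all indices if $K_1$ is never reached.

From $K_1$ on we maintain an invariant: the entering action has at most $e^{-M/2}$ times the probability of each other group at $x,z,d$. It holds at $K_1$ by Lemmas 5 and 6, and it implies $V^{\pi_K}(x)\le v+1$.

Since $\tau=0$, the advantage equals $Q$ up to state constants. So (6) gives $\beta\lesssim\kappa\lesssim\beta$ at every iteration. Each nonzero $|w_a|$ is at least $\mu$, so (10) gives $|\xi_a|\lesssim\eta_KM^2$. In particular, one update changes probabilities by at most a constant factor.

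By the invariant and $\mu^2\ge e^{-HL}$, the entering action's term in the denominator of (10) exceeds the sum of the others by a factor of at least $e^{M/4}$. Its residual $\xi_a$ is then at most $-\eta_KM$. Every other residual has absolute value at most $\eta_K$.

We have $\pi_{K+1}\propto m_Ke^\xi$. Both $\log(m_K/\pi_K)$ and the log-normalizers are $O^*(\eta_K)$, the latter because the entering action has negligible mass. So the log-ratio of the entering action to each other group changes by at most $-\eta_KM+O^*(\eta_K)<0$. The invariant persists. ∎

### A.3 Proof of Theorem 3

Let $\pi^*$ be the optimal regularized policy, or a deterministic optimal policy if $\tau=0$. On its support, $Q^*-V^*=\tau\psi^*$, where $\psi^*=\log(n\pi^*)$. Put

$$
\omega=\frac\epsilon{12HL},\qquad\mathcal G=\{(s,a):n\pi^*(a|s)\ge\omega\},\qquad p=\frac\omega{en}\,e^{-H\Phi_0}.
$$

Let $\pi^\circ$ be $\pi^*$ conditioned on $\mathcal G$ at each state. Then $\log(\pi^\circ/\pi^*)\le2\omega$ on $\mathcal G$. Define

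$$i=\mathbb E_{\pi^\circ}\log(n\pi^\circ)\in[0,L],\qquad I=(\mathrm{Id}-\gamma\mathcal T_{\pi^\circ})^{-1}i\in[0,HL].$$

The Bellman equations give $V^*-V^{\pi^\circ}=(\mathrm{Id}-\gamma\mathcal T_{\pi^\circ})^{-1}\tau D_{KL}(\pi^\circ\|\pi^*)\le2H\omega$. Hence

$$
V^*\le H-\tau I+2H\omega.\tag{13}
$$

We consider only indices with $t_K\le3L/\epsilon$. Put $D_K=V^*-V^{\pi_K}\ge0$. By Lemma 1(c) and $\beta\le\epsilon^2/P$, the total decline in value at any state is at most $\omega$. Since $V^{\pi_0}\ge0$,

$$
D_K\le V^*+\omega,\qquad D_K\le D_j+\omega\quad(j\le K).\tag{14}
$$

Define $R_0=0$ and $R_{K+1}=(1-\eta_K\tau)R_K+\eta_KD_K$. For $K\ge1$, $R_K/\theta_K$ is a weighted average of $D_0,\dots,D_{K-1}$.

**Coverage.** We prove by induction that $\pi_K\ge p$ on $\mathcal G$. This holds at $K=0$. Suppose it holds before $K$. The hypothesis gives $\beta/\sqrt p\lesssim\epsilon^{3/2}/P$. So Lemma 1(b) applies on $\mathcal G$ at each step $j<K$, with error at most $\eta_j\omega$. On $\mathcal G$,

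$$Q^{\pi_j}-V^{\pi_j}=\tau\psi^*+D_j-\gamma\mathcal TD_j.$$

Summing the recursion for $\log(n\pi_j)$ gives

$$
\big|\log(n\pi_K)-\tau\theta_K\psi^*-R_K+\gamma\mathcal TR_K\big|\le\theta_K\omega\quad\text{on }\mathcal G.\tag{15}
$$

Average (15) over $\pi^\circ$. Gibbs' inequality gives $\mathbb E_{\pi^\circ}\log(n\pi_K)\le i$, and we have $\mathbb E_{\pi^\circ}\psi^*\ge i-2\omega$. Thus $R_K-\gamma\mathcal T_{\pi^\circ}R_K\le\rho_Ki+3\theta_K\omega$, and

$$
R_K\le\rho_KI+3H\theta_K\omega.\tag{16}
$$

On the other hand, (13) and (14) give

$$
R_K\le\theta_K(H-\tau I)+3H\theta_K\omega.\tag{17}
$$

Average (16) and (17) with weights $\tau\theta_K$ and $\rho_K$. The terms in $I$ cancel, leaving $R_K\le H\theta_K\rho_K+3H\theta_K\omega$. Combining this with (16) and $I\le HL$ yields

$$
0\le R_K\le H\min(\theta_K,L)(1-\tau\theta_K)+3H\theta_K\omega\le H\Phi_0+3H\theta_K\omega .
$$

Substitute into (15), using $\psi^*\ge\log\omega$ on $\mathcal G$ and $4H\theta_K\omega\le1$. We obtain $\log(n\pi_K)\ge\log\omega-H\Phi_0-1$, which is $\pi_K\ge p$.

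**Accuracy.** By (14), (16) and $\theta_K\ge\rho_Kt_K$,

$$
D_K\le\frac{R_K}{\theta_K}+\omega\le\frac{HL}{t_K}+4H\omega\le\epsilon H
$$

whenever $t_K\ge2L/\epsilon$. ∎

## References

[1] L. Zhu, T. Kitamura, T. Matsubara. Cautious policy programming: exploiting KL regularization for monotonic policy improvement in reinforcement learning. arXiv:2107.05798, 2021.

[2] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[3] M. Pirotta, M. Restelli, A. Pecorino, D. Calandriello. Safe policy iteration. ICML, 2013.

[4] T. Kozuno, E. Uchibe, K. Doya. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. AISTATS, 2019.

[5] N. Vieillard, O. Pietquin, M. Geist. Deep conservative policy iteration. AAAI, 2020.

[6] B. Scherrer, M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. ECML PKDD, 2014.

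[7] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. JMLR, 2021.

[8] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. Operations Research, 2022.

[9] R. Yuan, S. Du, R. Gower, A. Lazaric, L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. ICLR, 2023.

[10] C. Alfano, R. Yuan, P. Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. NeurIPS, 2023.

[11] U. Sherman, T. Koren, Y. Mansour. Convergence of policy mirror descent beyond compatible function approximation. arXiv:2502.11033, 2025.

[12] R. Asad, R. Babanezhad, I. Laradji, N. Le Roux, S. Vaswani. Fast convergence of softmax policy mirror ascent. AISTATS, 2025.

[13] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155, 2025.

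[14] X. Li, Y. Zhang, N. Jiang. Beyond state-wise mirror descent: offline policy optimization with parametric policies. arXiv:2602.23811, 2026.

[15] A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: coverage collapse and reference resets. arXiv:2611.14467, 2026.

[16] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.

[17] S. Kakade. On the sample complexity of reinforcement learning. PhD thesis, University College London, 2003.

[18] J. Müller, S. Cayci. Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. arXiv preprint, 2024.

[19] T. Minka. Divergence measures and message passing. Microsoft Research technical report, 2005.
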